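# Stable switching can cost all the benefit of adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng and Kim make an arbitrary learning algorithm stable by rejecting some of the gains it proposes. We determine how much performance this kind of safety can cost. Suppose the weights of an LQR problem are known in advance only within a factor $\kappa$. One fixed gain is then always within a factor $\Gamma(\kappa)=(1+\kappa)^2/(4\kappa)$ of the optimal steady-state cost. We construct stable single-input plants on which no set of gains that can be switched safely every $k$ steps improves this factor by more than a fraction $\eta$. Their dimension is $O(\eta^{-3})$, independently of $k$ and $\kappa$. For linear controllers with $r$ internal states, the same bound holds in dimension $O((k+r)\eta^{-3})$. The linear dependence on $r$ is optimal, since $2n$ internal states remove the loss on every $n$-dimensional plant.

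## 1 Introduction

A controller is often retuned during operation, because the relevant cost or noise level was not known when it was designed. Changing gains online can destabilize a system even when each gain is stabilizing. Ng and Kim [10] address this with a monitor that accepts or rejects each proposed gain. They prove that the monitored system is stable for every learning algorithm. They also give a partial converse: for a fixed plant and a finite set of stabilizing gains, a sufficiently long window accepts all sufficiently slow switching. They observe that a change of coordinates often permits a very short window. This leaves open whether the gains that a monitor can accept are good enough to make adaptation worthwhile.

The hazards of varying gains are classical [13], as is the use of Lyapunov functions to restrict a learner [12]. Positive results on performance rely on an additional resource. Cohen et al. [7] vary the gains slowly, at a plant-dependent rate. Lu and Mo [9] watch the state and fall back to a trusted gain. Hespanha and Morse [8], whose work is closest to ours, show that stabilizing controllers have realizations with additional internal states that tolerate arbitrary switching; see also [5]. On the negative side, Ahmadi and Jungers [1] bound the complexity of stability certificates from below. We know of no earlier sharp bound on the quadratic cost of switching safety itself, or on the order of controller memory needed to avoid that cost.

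In this paper we prove both, for the steady-state cost of linear time-invariant controllers. On a worst-case plant, the best safely switchable set of gains guarantees essentially the same factor as one fixed gain (Theorem 3.8). The gains may be designed in any way, and no particular certificate of stability is assumed. The conclusion persists for dynamic controllers, as long as their order and the time between switches are at most a small constant times $\eta^3$ times the plant's dimension (Theorem 3.7).

## 2 Preliminaries

We consider the plant
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,$$
where the $w_t$ are IID with mean zero and covariance $\Sigma_w\succ0$. A **controller with $r$ internal states** has the form
$$u_t=Kx_t+Lz_t,\qquad z_{t+1}=Hx_t+Ez_t,\qquad z_t\in\mathbb R^r .$$
Its **dynamics matrix** is
$$D=\begin{bmatrix}A+BK&BL\\ H&E\end{bmatrix}.$$
The controller is stabilizing if $D$ has spectral radius below 1. The case $r=0$ is a **gain**, as in [10]. When controllers are switched, $z_t$ is carried over.

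For a stabilizing controller $\mathcal C$, let $J(\mathcal C;Q,R)$ be the steady-state value of $\mathbb E[x^TQx+u^TRu]$. Let $J^*(Q,R)$ be its minimum, attained by the LQR gain. The **inefficiency** of $\mathcal C$ is $J/J^*$. The designer knows only that
$$Q_0\preceq Q\preceq\kappa Q_0,\qquad R_0\preceq R\preceq\kappa R_0. \tag{1}$$
Here $\kappa\ge1$, $Q_0\succeq0$ and $R_0\succ0$. We assume that $(A,B)$ is stabilizable and $(A,Q_0^{1/2})$ is detectable.

### 2.1 Stability under switching

Since we want a lower bound, we use a weak notion of safety.

**Definition.** Let $k\ge1$. A set of stabilizing controllers, with dynamics matrices $\{D_a\}$, is **$k$-safe** if every finite product $D_{a_1}^k\cdots D_{a_m}^k$ has spectral radius at most 1.

If this fails, some periodic schedule that switches only at multiples of $k$ has an exponentially growing trajectory. The definition does not depend on the coordinates.

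## 3 The cost of safe switching

We begin with what can be achieved without adapting. The following is the classical Kantorovich bound on the inefficiency of least squares (see [6]), written for LQR.

**Proposition 3.1:** *The LQR gain $K_0$ for $(Q_0,R_0)$ has inefficiency at most $\Gamma(\kappa)=(1+\kappa)^2/(4\kappa)$ for all weights satisfying (1).*

**Proof.** The steady-state cost equals the expected total noise-free cost from an initial state of covariance $\Sigma_w$. Fix that initial state. Over square-summable trajectories, the sequences $e=(Q_0^{1/2}x_t,R_0^{1/2}u_t)_t$ form an affine set. Its element $e_0$ of least norm is produced by $K_0$.

The $(Q,R)$ cost is $\langle e,\Lambda e\rangle$ for an operator with $I\preceq\Lambda\preceq\kappa I$. For every $e$ in the set,
$$\|e_0\|^4=\langle e_0,e\rangle^2\le\langle e_0,\Lambda^{-1}e_0\rangle\langle e,\Lambda e\rangle .$$
Since $\Lambda+\kappa\Lambda^{-1}\preceq(1+\kappa)I$, the AM–GM inequality gives $\langle e_0,\Lambda e_0\rangle\langle e_0,\Lambda^{-1}e_0\rangle\le\Gamma(\kappa)\|e_0\|^4$. Hence $\langle e_0,\Lambda e_0\rangle\le\Gamma(\kappa)\langle e,\Lambda e\rangle$. □

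We now build plants on which safe switching cannot improve on this. They have many lightly damped modes, whose damping rates form a geometric sequence. Retuning should move each pole slightly, and these movements add up to a large change in the phase of the characteristic polynomial. Safety permits only a much smaller change.[^1]

The construction has integer parameters $M$, $\ell\ge M^2$ and $p\ge1$, and a real parameter $h\in(0,1]$. Unless stated otherwise, $O(\cdot)$ hides absolute constants, and $M$ exceeds a sufficiently large absolute constant.

1. For $\beta\in[0,1]$ and $j=1,\dots,M\ell$, set
$$\lambda_j(\beta)=\exp\!\big(h(i-e^{-j/M}e^{i\beta/M^2})\big),\qquad \chi_\beta(\zeta)=\prod_j(\zeta^p-\lambda_j(\beta))(\zeta^p-\overline{\lambda_j(\beta)}).$$
The polynomial $\chi_\beta$ is real, has degree $d=2pM\ell$, and has all its roots in the open unit disc.

2. Let $(A_\beta,b)$ be the controllable canonical form for $\chi_\beta$. Then $A_\beta=A_0+bF_\beta$ for a row vector $F_\beta$, with $F_0=0$. Let $W_\beta=\sum_{l\ge0}A_\beta^lbb^T(A_\beta^T)^l$.

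3. The plant has state $x=(y,\xi)\in\mathbb R^d\times\mathbb R$ and dynamics
$$y_{t+1}=A_0y_t+bu_t+w_t^y,\qquad \xi_{t+1}=u_t-F_1y_t+w_t^\xi .$$
Its noise covariance is $\mathrm{diag}(W_0,\delta)$, where $\delta=1/(\kappa M)$.

4. The reference weights $(Q_0,R_0)$ give the cost $\xi^2+u^2$. We use only the two costs $q\xi^2+\rho u^2$ with $(q,\rho)=(\kappa,1)$ and $(q,\rho)=(1,\kappa)$.

This plant is stable and has one input. From now on, real sequences indexed by $t\ge1$ carry the inner product $\langle f,g\rangle=\sum_t f(t)g(t)/t$. Define
$$s_\beta(t)=2\,\mathrm{Re}\sum_j\lambda_j(\beta)^t .$$
Then $\mathrm{tr}A_\beta^{pt}=p\,s_\beta(t)$, and $\mathrm{tr}A_\beta^t=0$ when $p$ does not divide $t$. Also define
$$\omega_1=e^{h(i-e^{-\ell})},\quad \omega_2=e^{h(i-1)},\quad \phi(t)=\mathrm{Im}(\omega_1^t-\omega_2^t),\quad v=2\|\phi\|/M .$$

Our first lemma says that $|\chi_\beta|$ barely depends on $\beta$, while $s_\beta$ moves almost along a straight line.

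**Lemma 3.2:** *For all $\beta,\gamma\in[0,1]$:*

*(a) $|\chi_\beta/\chi_\gamma|=1+O(1/M)$ on the unit circle, and $W_\beta\preceq(1+O(1/M))W_\gamma$.*

*(b) $\|\phi\|^2=\ell/2+O(1)$, so $v\ge1$. Moreover, $\|\partial_\beta s_\beta-2\phi/M\|=O(v/M)$.*

**Proof.** (a) Put $\alpha=\beta/M^2$ and $a_j=he^{-j/M}e^{i\alpha}$. Write a point of the circle as $\zeta=e^{i(h+\psi)}$ with $|\psi|\le\pi$. In the relevant range, $1/(e^c-1)=1/c+O(1)$. Therefore
$$M^2\,\partial_\beta\log|\zeta-\lambda_j|=\mathrm{Re}\frac{ia_j}{e^{i\psi+a_j}-1}=\mathrm{Re}\frac{ia_j}{i\psi+a_j}+O(e^{-j/M}).$$
The last real part also equals $\mathrm{Re}[\psi/(i\psi+a_j)]$. Since $|i\psi+a_j|\ge\frac12\max(|\psi|,|a_j|)$, its absolute value is at most
$$2\min(|\psi|,|a_j|)/\max(|\psi|,|a_j|).$$
The $|a_j|$ form a geometric sequence with ratio $e^{-1/M}$, so summing over $j$ gives $O(M)$. The conjugate roots obey the same bound. Thus $\partial_\beta\log|\chi_\beta|=O(1/M)$ on the circle.

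The claim about $W_\beta$ follows from Parseval's identity, because $(\zeta I-A_\beta)^{-1}b=(1,\zeta,\dots,\zeta^{d-1})^T/\chi_\beta(\zeta)$.

(b) For $|a|,|c|<1$ we have
$$\langle\mathrm{Im}\,a^t,\mathrm{Im}\,c^t\rangle=\tfrac12\log\frac{|1-ac|}{|1-a\bar c|}.$$
For $a,c\in\{\omega_1,\omega_2\}$, all these numerators and denominators have order $h$, except $1-|\omega_1|^2$, which has order $he^{-\ell}$. This proves the first claim.

Put $\tau=ht$ and $g(c)=ce^{-c}$. Differentiation gives
$$\partial_\beta s_\beta(t)=\frac2{M^2}\mathrm{Re}\Big[-ie^{i\tau}\sum_jg(\tau e^{i\alpha}e^{-j/M})\Big].$$
We compare the sum with
$$M\int_0^\ell g(\tau e^{i\alpha}e^{-a})\,da=M\big[\exp(-\tau e^{i\alpha}e^{-\ell})-\exp(-\tau e^{i\alpha})\big].$$
The error is at most the total variation of the integrand, which is bounded by
$$\int_{\tau e^{-\ell}}^\tau(1+c)e^{-c/2}\,dc=O(\mathcal E(t)),\qquad \mathcal E(t)=\min(1,\tau)\exp(-\tau e^{-\ell}/4).$$
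Replacing $e^{i\alpha}$ by 1 in the value of the integral changes it by $O(M\alpha\,\mathcal E(t))=O(\mathcal E(t))$. Hence
$$\partial_\beta s_\beta(t)=2\phi(t)/M+O(\mathcal E(t)/M^2).$$
Finally, $\|\mathcal E\|^2=O(\ell)$, so $\|\mathcal E\|=O(\|\phi\|)$. □

**Lemma 3.3:** *For both costs, $J^*\le(1+O(1/M))\,pv^2\kappa/(1+\kappa)$.*

**Proof.** Use the gain $u=F_\beta y$. For $\gamma\in\{0,1\}$, put $g_t=(F_\beta-F_\gamma)A_\beta^{t-1}b$. Replacing $W_0$ by $W_\beta$ through Lemma 3.2(a) gives
$$\mathbb E(u-F_\gamma y)^2\le(1+O(1/M))\sum_{j,l\ge0}g_{j+l+1}^2=(1+O(1/M))\sum_{t\ge1}tg_t^2 .$$
By the matrix determinant lemma,
$$g(\zeta):=1+\sum_{t\ge1}g_t\zeta^t=\frac{\det(I-\zeta A_\gamma)}{\det(I-\zeta A_\beta)}.$$
Thus $|g|\le1+O(1/M)$ on the unit disc, and $\log g=\sum_t(\mathrm{tr}A_\beta^t-\mathrm{tr}A_\gamma^t)\zeta^t/t$. Integrating over the disc with respect to area,
$$\sum_ttg_t^2=\frac1\pi\int|g'|^2\le\frac{\max|g|^2}{\pi}\int|(\log g)'|^2=\max|g|^2\;p\,\|s_\beta-s_\gamma\|^2 .$$
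By Lemma 3.2(b), the cost of this gain is therefore at most
$$(1+O(1/M))\,pv^2\big(q(1-\beta)^2+\rho\beta^2\big)+q\delta .$$
Take $\beta=q/(q+\rho)$, and use $q\delta\le1/M$ and $v\ge1$. □

Next we bound the cost of an arbitrary controller from below. For a real matrix $T$ of spectral radius below 1, and $|\omega|<1$, define the **phase**
$$\Theta_\omega(T)=\sum_\lambda\arg(1-\omega\lambda)=-\sum_{t\ge1}\frac{\mathrm{tr}(T^t)\,\mathrm{Im}\,\omega^t}{t}.$$
The first sum runs over the eigenvalues with multiplicity, and all arguments are principal values.

**Lemma 3.4:** *Fix either cost, and a stabilizing controller with $r$ internal states and dynamics matrix $D$. There is a real sequence $f$ such that*
$$J\ge(1-O(1/M))\,p\,\big(q\|f-s_1\|^2+\rho\|f-s_0\|^2\big), \tag{2}$$
$$\big|p\langle f,\mathrm{Im}\,\omega^t\rangle+\Theta_\omega(D^p)\big|\le\pi(r+1)/2\quad\text{for all }|\omega|<1. \tag{3}$$

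**Proof.** Let $\Pi$ map the closed-loop state $(y,\xi,z)$ to $y$. Let the row vector $U_\gamma$ map it to $u-F_\gamma y$. Then $\Pi D=A_\gamma\Pi+bU_\gamma$, so by induction
$$\Pi D^t=A_\gamma^t\Pi+\sum_{j+l=t-1}A_\gamma^l\,b\,U_\gamma D^j . \tag{4}$$

For $\epsilon>0$, define
$$P=\sum_{j\ge0}(D^T)^j\big(qU_1^TU_1+\rho U_0^TU_0+\epsilon I\big)D^j .$$
Then $P\succ0$, and $D$ is a contraction in the norm given by $P$. Since $\mathbb E\xi^2=\mathbb E(u-F_1y)^2+\delta$ and $\delta>0$, we can fix $\epsilon$ so small that $J\ge\mathrm{tr}(P_{yy}W_0)$.

Let $Vy$ be the vector of least $P$-norm whose image under $\Pi$ is $y$. Then $\Pi V=I$, and $I-V\Pi$ is the $P$-orthogonal projection onto $\ker\Pi$. We also have $P_{yy}\succeq V^TPV$. With Lemma 3.2(a), this gives
$$J\ge(1-O(1/M))\,qS_1+\rho S_0,\qquad S_\gamma=\sum_{j,l\ge0}\big(U_\gamma D^jVA_\gamma^lb\big)^2 .$$

Multiply (4) on the right by $V$ and take traces:
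$$\mathrm{tr}(\Pi D^tV)-\mathrm{tr}A_\gamma^t=\sum_{j+l=t-1}U_\gamma D^jVA_\gamma^lb .$$
The right side has $t$ terms. By Cauchy–Schwarz,
$$S_\gamma\ge\sum_{t\ge1}\frac{\big(\mathrm{tr}(\Pi D^tV)-\mathrm{tr}A_\gamma^t\big)^2}{t}.$$
Set $f(t)=\mathrm{tr}(\Pi D^{pt}V)/p$ and keep only the multiples of $p$ in this sum. This yields $S_\gamma\ge p\|f-s_\gamma\|^2$, which proves (2).

For (3), let $e_1,\dots,e_{r+1}$ be a real $P$-orthonormal basis of $\ker\Pi$. Then
$$\mathrm{tr}D^{pt}-pf(t)=\mathrm{tr}\big(D^{pt}(I-V\Pi)\big)=\sum_a e_a^TPD^{pt}e_a .$$
We use the following consequence of the unitary dilation theorem [14]. If $T$ is a Hilbert-space contraction and $e$ is a unit vector, there is a probability measure on the unit circle whose $t$-th moment is the inner product of $T^te$ with $e$, for every $t\ge0$.

Let $\mu_a$ be this measure for $T=D^p$ and $e=e_a$. The expression inside the absolute value in (3) equals $\sum_a\int\arg(1-\omega\zeta)\,d\mu_a(\zeta)$. Each integrand lies in $(-\pi/2,\pi/2)$. □

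Thus each internal state accounts for only a bounded amount of phase. It follows that two controllers of small order and similar phase cannot serve both costs well.

**Lemma 3.5:** *Let $\mathcal C,\mathcal C'$ be stabilizing controllers with $r$ internal states and dynamics matrices $D,D'$. Suppose that, for $\omega\in\{\omega_1,\omega_2\}$,*
$$|\Theta_\omega(D^p)-\Theta_\omega(D'^p)|+\pi(r+1)\le4\pi p\ell/M^2. \tag{5}$$
*Then the inefficiency of $\mathcal C$ for $(q,\rho)=(\kappa,1)$ and that of $\mathcal C'$ for $(1,\kappa)$ have average at least $(1-O(1/M))\Gamma(\kappa)$.*

**Proof.** Let $f,f'$ be given by Lemma 3.4. By (3) and (5), $|\langle f-f',\phi\rangle|\le8\pi\ell/M^2$. By Lemma 3.2(b),
$$Z:=\langle s_1-s_0,\phi\rangle=(1+O(1/M))\,v\|\phi\|,$$
which has order $\ell/M$. So the numbers $a=\langle f-s_0,\phi\rangle/Z$ and $a'=\langle f'-s_0,\phi\rangle/Z$ differ by $O(1/M)$.

Projecting onto $\phi$ in (2), we find that the two costs sum to at least
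$$(1-O(1/M))\,pv^2\Big(\kappa\big[(1-a)^2+a'^2\big]+\big[a^2+(1-a')^2\big]\Big).$$
Each square bracket is at least $(1-|a-a'|)^2/2$. The average cost is therefore at least $(1-O(1/M))pv^2(1+\kappa)/4$. Now apply Lemma 3.3. □

It remains to show that safety limits the difference in phase.[^2]

**Lemma 3.6:** *Let $D,D'$ belong to a $k$-safe set, and let $|\omega|<1$. The matrix $X=(I-\omega D^k)^{-1}(I-\omega D'^k)$ has no eigenvalue in $(-\infty,0]$, and*
$$|\Theta_\omega(D^k)-\Theta_\omega(D'^k)|\le\sum_\nu|\arg\nu|\le\pi\,\mathrm{rank}(D^k-D'^k),$$
*where $\nu$ runs over the eigenvalues of $X$.*

**Proof.** For $\theta\in[0,1]$, let $T=(1-\theta)D^k+\theta D'^k$. Each $\mathrm{tr}\,T^t$ is an average of traces of products with spectral radius at most 1. These traces are thus bounded in $t$, so $T$ has spectral radius at most 1. Consequently
$$(1-\theta)I+\theta X=(I-\omega D^k)^{-1}(I-\omega T)$$
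is invertible for all $\theta\in[0,1]$. This proves the first claim.

It follows that $\sum_\nu\arg\nu$ is continuous in $\omega$. Both this sum and $\Theta_\omega(D'^k)-\Theta_\omega(D^k)$ are continuous arguments of $\det X$ that vanish at $\omega=0$, so they are equal. Finally, at most $\mathrm{rank}(D^k-D'^k)$ eigenvalues of $X$ differ from 1. □

**Theorem 3.7:** *There is an absolute constant $C$ with the following property. Let $0<\eta<1$, $\kappa\ge1$, $k\ge1$, $r\ge0$ and $n\ge C(k+r)/\eta^3$. There are a stable single-input plant of dimension $n$, with $\Sigma_w=I$, and weights $(Q_0,R_0)$, such that every $k$-safe set of controllers with $r$ internal states satisfies:*

$(*)$ *For at least one of the weights $(\kappa Q_0,R_0)$ and $(Q_0,\kappa R_0)$, every controller in the set has inefficiency at least $(1-\eta)\Gamma(\kappa)$.*

**Proof.** Choose $M=O(1/\eta)$ so that the factor in Lemma 3.5 is at least $1-\eta$. Take $p=k$, $h=1$ and $\ell=M^2\lceil(k+r)/k\rceil$. The plant has dimension at most $5M^3(k+r)$.

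Let $D,D'$ come from a $k$-safe set. By (4), the range of $\Pi(D^k-D'^k)$ lies in the span of $b,A_0b,\dots,A_0^{k-1}b$. Hence $D^k-D'^k$ has rank at most $k+r+1$. By Lemma 3.6, the left side of (5) is at most
$$\pi(k+2r+2)\le4\pi(k+r)\le4\pi p\ell/M^2 .$$
So Lemma 3.5 applies to every pair from the set, which proves $(*)$.

To reach dimension $n$, append unpenalized coordinates that consist of fresh independent noise at each step. This leaves $J^*$ unchanged. Restricting a controller to the invariant subspace where these coordinates vanish preserves $k$-safety and cannot increase its cost. Finally, change coordinates to make $\Sigma_w=I$. □

For gains, which are the controllers used in [10], the dimension need not grow with $k$.

**Theorem 3.8:** *For every $0<\eta<1$ there is an $n=O(\eta^{-3})$ with the following property. For all $\kappa\ge1$ and $k\ge1$, there are a stable single-input plant of dimension $n$, with $\Sigma_w=I$, and weights $(Q_0,R_0)$, such that every $k$-safe set of gains satisfies $(*)$.*

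**Proof.** Choose $M$ as before, and take $p=1$ and $\ell=M^2$, so that $n=2M^3+1$. We claim that every sufficiently small $h$ works. Otherwise, along some sequence $h\to0$, there are $k$-safe pairs of gains whose two inefficiencies are both below $(1-\eta)\Gamma(\kappa)$. We will show that (5) holds along a subsequence, contradicting Lemma 3.5. In this proof, constants may depend on $M$, $\kappa$ and $k$.

*Coordinates.* Fix a real controllable pair $(G,b_0)$, where $G$ has the eigenvalues $\pm i-e^{-j/M}$. The pair $(e^{hG},hb_0)$ is controllable and has characteristic polynomial $\chi_0$. We may therefore take $A_0=e^{hG}$ and $b=hb_0$.

In these coordinates $W_0/h$ converges to the controllability Gramian of $(G,b_0)$, which is positive definite. The eigenvalues of $(A_1-I)/h=(A_0-I)/h+b_0F_1$ converge, so $F_1$ converges by Ackermann's formula.

*The gains stay bounded.* Write either gain as $u=Ky+\mu\xi$. Its cost is bounded by Lemma 3.3, so $\mathbb Eu^2$ and $\mathbb E\xi^2$ are $O(1)$. Since $\|A_0^t\|=O(e^{-cht})$ for some $c>0$, and $b,W_0=O(h)$, we also have $\mathbb E\|y\|^2=O(1)$.

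Thus $y_{t+1}=y_t+h\Delta_t+w_t^y$ with $\mathbb E\|\Delta_t\|^2=O(1)$. For a unit vector $e$, stationarity gives
$$e^TW_0e/h\le2\big|\mathbb E[(e^Ty)(e^T\Delta)]\big|=O\big((\mathbb E(e^Ty)^2)^{1/2}\big).$$
So the covariance of $y$ is uniformly positive definite. The inequality $\mathbb Eu^2\ge\mu^2\delta$ bounds $\mu$, and then $Ky=u-\mu\xi$ bounds $K$.

Pass to a subsequence on which both gains converge. Each dynamics matrix has a limit of the form
$$\begin{bmatrix}I&0\\ *&\mu_\infty\end{bmatrix}.$$
Since $\mathbb E\xi^2\ge\delta\sum_t((D^t)_{\xi\xi})^2$, Fatou's lemma gives $|\mu_\infty|<1$.

*The phases stay close.* Let $\omega\in\{\omega_1,\omega_2\}$, and put
$$Y=\mathrm{diag}(h^{-1}I,1)(I-\omega^kD^k).$$
Define $Y'$ from $D'$ in the same way. By (4),
$$\Pi Y=h^{-1}(I-\omega^kA_0^k)\Pi-\omega^k\sum_{j+l=k-1}A_0^l\,b_0\,U_0D^j .$$
The first term converges and is the same for both gains. The second converges to a matrix whose columns are multiples of $b_0$. The last row of $Y$ also converges. Hence the limits of $Y$ and $Y'$ differ by a matrix of rank at most 2.

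The limit of $Y$ is invertible. Indeed, $\det Y=h^{-d}\prod_\lambda(1-\omega^k\lambda^k)$, where $\lambda$ runs over the eigenvalues of $D$. One factor tends to $1-\mu_\infty^k\ne0$. Each of the other $d$ factors has modulus at least $1-|\omega|$, which has order $h$.

So all but at most two eigenvalues of $Y^{-1}Y'$ tend to 1. Lemma 3.6, applied at $\omega^k$, gives
$$|\Theta_{\omega^k}(D^k)-\Theta_{\omega^k}(D'^k)|\le2\pi+o(1).$$
For each eigenvalue $\lambda$, the ratio $(1-\omega^k\lambda^k)/(1-\omega\lambda)$ tends to $k$ or to $(1-\mu_\infty^k)/(1-\mu_\infty)$. Both are positive, so $\Theta_{\omega^k}(D^k)-\Theta_\omega(D)\to0$, and likewise for $D'$. The left side of (5) is thus at most $3\pi+o(1)$, while its right side is $4\pi$.

This proves the claim. A final change of coordinates makes $\Sigma_w=I$. □

A single stabilizing gain is $k$-safe for every $k$. By Proposition 3.1, the constant $\Gamma(\kappa)$ in both theorems is therefore the best possible. The linear dependence on $r$ is also necessary. The following is a state-feedback version of the construction of Hespanha and Morse [8].

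**Proposition 3.9:** *Every stabilizable plant of dimension $n$ has a 1-safe set of controllers with $2n$ internal states that reproduces the steady-state cost of every stabilizing gain.*

**Proof.** Fix a stabilizing gain $K_0$. For each stabilizing $K$, choose $S$ so that $T=S(A+BK)S^{-1}$ has norm below 1. With internal state $(\hat x,\hat y)$, set
$$m_t=\hat y_t+S(x_t-\hat x_t),\qquad u_t=K_0x_t+(K-K_0)S^{-1}m_t,$$
$$\hat x_{t+1}=Ax_t+Bu_t,\qquad \hat y_{t+1}=Tm_t .$$
From zero initial conditions, induction gives $m_t=Sx_t$ and $u_t=Kx_t$. In the coordinates $(x-\hat x,\hat y,x)$, the dynamics matrices are all block lower triangular, with diagonal blocks $0$, $T$ and $A+BK_0$. Every product therefore has spectral radius below 1. □

## 4 Examples

Our first example is the monitor of Ng and Kim, with window $N$ and margin $\epsilon$. We allow it any fixed change of coordinates $S$. Its initial gain, and every gain it accepts, satisfies
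$$\sigma_{\max}\big(S(A+BK)^NS^{-1}\big)\le1-\epsilon$$
by its initialization and its last test [10, Equation 15]. These gains form an $N$-safe set.

Take the plant of Theorem 3.8 with $k=N$. For every choice of $S$, $\epsilon$ and initial gain, one of the two costs makes every gain that the monitor can ever use $(1-\eta)\Gamma(\kappa)$ times as expensive as the optimum, or worse. With $\eta=1/2$, this factor exceeds $\kappa/8$, in a dimension that depends on neither $N$ nor $\kappa$.

A different acceptance test does not remove the obstruction. Suppose a monitor guarantees bounded states under bounded disturbances. Suppose it also accepts all proposals from a set $\mathcal K$ of stabilizing gains whenever switches are at least $k$ steps apart, as in [10, Theorem 3.5]. Then $\mathcal K$ is $k$-safe, since otherwise a periodic schedule and a single disturbance would make the state diverge. On our plant, $\mathcal K$ therefore satisfies $(*)$.

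Our second example concerns retuning a Kalman filter, as in the aircraft experiment of [10]. Take $(A,B,Q_0)$ from Theorem 3.8, where $R_0=1$. Consider a system with transition matrix $A^T$ and process noise covariance $Q_0$. It has one sensor, which reads $B^Tx_t$ with noise variance $\rho$.

The one-step predictor with gain $-K^T$ has error dynamics $(A+BK)^T$ and mean-square error $J(K;Q_0,\rho)$. Transposition preserves $k$-safety, and inefficiency is unchanged when both weights are scaled together. So every $k$-safe set of predictor gains loses a factor of at least $(1-\eta)\Gamma(\kappa)$ at $\rho=1/\kappa$ or at $\rho=\kappa$. The Kalman gain for $\rho=1$ loses at most $\Gamma(\kappa)$ at both. For the variances $0.5$ and $2$ used in [10], this factor is $9/8$. For the variances $0.01$ and $100$, it exceeds 25.

## 5 Discussion

In the worst case over plants, safe switching among gains guarantees exactly the factor $\Gamma(\kappa)$ that is available without adaptation. No window length or dwell time chosen from the dimension and $\kappa$ alone changes this. At a fixed switching rate and for $\kappa>1$, controller memory of order $n$ is necessary to improve the factor by a fixed fraction, and is sufficient to reduce it to 1.

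These are worst-case statements about constructed plants, and they do not imply a loss on the aircraft model of [10]. They concern the steady-state cost of a controller on which a learner settles. They do not cover learners that keep varying their gains under a fixed cost, or monitors that permit an unsafe set of gains and intervene according to the observed state, as in [9]. We do not know whether the exponent 3 in $\eta^{-3}$ is optimal, or whether Theorem 3.8 extends to controllers with a fixed positive number of internal states.

## Footnotes

[^1]: That a small change in modulus can accompany a large change in phase is familiar from the discontinuity of spectral factorization [2]. Geometrically spaced poles and zeros are the standard way to approximate a differentiator of complex order [11].

[^2]: For a rank-one difference, this is the bounded phase condition for a segment of polynomials [3]. The rank bound parallels the one for Krein's spectral shift function [4].

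## References

[1] A. A. Ahmadi and R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761, 2015.

[2] B. D. O. Anderson. Continuity of the spectral factorization operation. *Matemática Aplicada e Computacional*, 4, 1985.

[3] S. P. Bhattacharyya, H. Chapellat, and L. H. Keel. *Robust Control: The Parametric Approach*. Prentice Hall, 1995.

[4] M. Sh. Birman and D. R. Yafaev. The spectral shift function. The work of M. G. Krein and its further development. *St. Petersburg Mathematical Journal*, 4, 1993.

[5] F. Blanchini, S. Miani, and F. Mesquine. A separation principle for linear switching systems and parametrization of all stabilizing controllers. *IEEE Transactions on Automatic Control*, 54(2), 2009.

[6] P. Bloomfield and G. S. Watson. The inefficiency of least squares. *Biometrika*, 62(1), 1975.

[7] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, and K. Talwar. Online linear quadratic control. In *Proc. ICML*, 2018.

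[8] J. P. Hespanha and A. S. Morse. Switching between stabilizing controllers. *Automatica*, 38(11), 2002.

[9] Y. Lu and Y. Mo. Ensuring the safety of uncertified linear state-feedback controllers via switching. arXiv:2205.08817, 2022.

[10] A. Y. Ng and H. J. Kim. Stable adaptive control with online learning. In *Advances in Neural Information Processing Systems 17*, 2004.

[11] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot. Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Transactions on Circuits and Systems I*, 47(1), 2000.

[12] T. J. Perkins and A. G. Barto. Lyapunov design for safe reinforcement learning. *Journal of Machine Learning Research*, 3, 2002.

[13] J. S. Shamma and M. Athans. Gain scheduling: potential hazards and possible remedies. *IEEE Control Systems Magazine*, 12(3), 1992.

[14] B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.
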